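# Minimax Phase Synchronization in IEEE 1588 under Unknown Cross Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known minimax phase offset estimators for IEEE 1588 require the distributions of the queuing delays. This paper determines the best achievable accuracy when the load and the packet size distribution at each of $N$ switches are unknown. We find the minimax mean squared error, with the exact constant in its exponent, whenever the number of message exchanges is superpolynomial and subexponential in $N$. In particular, reaching any fixed accuracy takes
$$\exp\Big((1+o(1))\frac{\log^3N}{4a\gamma}\Big)$$
exchanges. Here $a$ is the ratio of the smallest to the largest packet size, and $\gamma$ is determined by the Green's function of the region where no single-switch delay transform vanishes. By comparison, $O(N)$ exchanges suffice when the traffic is known, while conventional filters need at least exponentially many when it is not. The optimum exponent is attained by a linear combination of sample cumulants.

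## I. Introduction

Base stations and other distributed equipment often obtain time from a master clock through the IEEE 1588 protocol. Timing packets wait behind background traffic at every switch they cross. The slave must therefore solve a statistical problem, called *phase offset estimation* (POE), to separate its clock offset from these queuing delays.

Guruswamy, Blum, Kishore and Bordogna [1] solved this problem for known delay distributions. They showed that a Pitman-type estimator is minimax, and that over identical switches its mean squared error (MSE) grows at least linearly with the number $N$ of switches. However, traffic changes, and it differs between the two directions. Later work has optimized combinations of order statistics [2], fitted gamma or Gaussian mixture models [3], [4], or asked the switches to mark delayed packets [5]; see also the survey [6]. The impossibility results of [7] concern unknown fixed delays. To our knowledge, the cost of unknown traffic as a function of $N$ has not been determined.

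One might expect this cost to be exponential. Without a delay model, the natural reference is a packet that finds every switch idle, and at load $\rho$ only one packet in $(1-\rho)^{-N}$ does so.

In this paper we show that the cost is quasi-polynomial, and we find its exact exponent. Section II describes the model. In Section III we reduce the minimax problem, for a general class of delay laws, to a deterministic extremal problem about cumulants. Section IV solves the extremal problem asymptotically for Ethernet cross traffic. Section V contains the main result, Theorem 3. Section VI compares it with conventional estimators and other traffic assumptions. All proofs are in the appendix.

Several ideas come from earlier work. The duality between polynomial approximation and moment matching is standard in functional estimation [8], [9]. Extrapolating a logarithm across a zero-free region is the basis of Barvinok's method [10], and zeros of transforms are used to study cumulants in [11]. Sums of Bernoulli variables with matching moments are known to be close in total variation [12], [13]. We need a Hellinger version of this, and prove it using Fisher information of higher order, a quantity studied in [14]. A related statistical problem, estimating the drift of a fixed compound Poisson law, is treated in [15].

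## II. System Model

After $P$ two-way exchanges, and after compensating for a known asymmetry of the fixed delays, the slave holds
$$y_{i,1}=d+\delta+w_{i,1},\qquad y_{i,2}=d-\delta+w_{i,2},\qquad i=1,\dots,P.$$
Here $\delta$ is the phase offset, $d$ is the fixed delay, and the $w$'s are queuing delays. We treat the three observation models of [1]:

1. *K-model:* $d$ is known.
2. *S-model:* $d$ is unknown.
3. *M-model:* $d$ is unknown, and earlier blocks of observations are available. They share $d$, but have their own offsets and, in this paper, their own traffic.

We make the following assumptions.

(i) Each $w$ is a sum of $N$ single-node delays, and all single-node delays are independent.

(ii) Each node has one delay law in each direction, constant over the block. These $2N$ laws may all differ.

(iii) The slave knows only that the laws belong to a given class $\mathcal C$.

A law $\mu$ is described by its transform $\varphi_\mu(s)=\int e^{-sx}\mu(dx)$. We write
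$$u(s)=\frac{1-e^{-s}}{s},\qquad v(s)=1-u(s),$$
so that $u$ is the transform of the uniform law on $[0,1]$.

The main class models store-and-forward switches with strict priority queuing and cross traffic, as in [1]. Take the transmission time of the largest background packet as the unit of time, and let $a$ be that of the smallest. For Ethernet, $a=64/1518$. A *traffic profile* is a measure $\nu$ on $[a,1]$ of total mass $|\nu|\le\rho$, where $0<\rho<1$. The mass $\nu(d\ell)$ is the fraction of link capacity used by packets of duration $\ell$.

A timing packet waits only for the transmission in progress. Its delay is therefore zero with probability $1-|\nu|$, and uniform on $[0,\ell]$ with probability $\nu(d\ell)$. The transform is
$$\varphi_\nu(s)=1-\int v(\ell s)\,\nu(d\ell).\tag{1}$$
We denote the class of these laws by $\mathcal C(a,\rho)$.

The *maximum MSE* $\mathcal M(\hat\delta)$ is the supremum of $\mathbb E(\hat\delta-\delta)^2$ over all unknown parameters and laws. The *minimax MSE* and the *required number of exchanges* are
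$$\mathcal M^*(N,P)=\inf_{\hat\delta}\mathcal M(\hat\delta),\qquad P^*(N,\varepsilon)=\min\{P:\mathcal M^*(N,P)\le\varepsilon^2\}.$$
Every result below holds under each of the three observation models.

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\rho$ in Section III, and only on $a,\rho$ in Section IV.

## III. Minimax Estimation for General Delay Classes

**Definition 1 (Admissible class).** A weakly compact set $\mathcal C$ of laws on $[0,1]$ is *admissible* if:

- (A1) $\mu(\{0\})\ge1-\rho$ for every $\mu\in\mathcal C$;
- (A2) for $\mu\in\mathcal C$ and $t\in[0,1]$, the law with transform $1-t+t\varphi_\mu$ is in $\mathcal C$;
- (A3) the law with transform $1-\rho v$ is in $\mathcal C$.

The class $\mathcal C(a,\rho)$ is admissible.

Cumulants add over independent nodes, and a shift changes only the first cumulant. We therefore look for a combination of cumulants that passes a shift unchanged and nearly cancels every law in $\mathcal C$. For real $\lambda_1,\dots,\lambda_k$ and $F(s)=\sum_jF_js^j$ analytic near $0$, put
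$$\Lambda(F)=\sum_{j=1}^k\lambda_jF_j,\qquad \|\Lambda\|=\max_{\mu\in\mathcal C}|\Lambda(\log\varphi_\mu)|.$$
Note that $\Lambda(1)=0$ and $\Lambda(s)=\lambda_1$.

**Definition 2 (Per-node bias).** $E_k=\inf\{\|\Lambda\|:\lambda_1=1\}$.

**Lemma 1.** Let $\mathcal C$ be admissible.

(i) We have $\sum_j|\lambda_j|\le C^k\|\Lambda\|$. The infimum $E_k$ is attained by some $\Lambda_k$, and $C^{-k}\le E_k\le1$.

(ii) There are finitely many $\mu_i\in\mathcal C$ and real $\alpha_i$ with $\sum|\alpha_i|\le1$ such that
$$\sum_i\alpha_i\log\varphi_{\mu_i}(s)=E_ks+O(s^{k+1}).$$

**Definition 3 (Cumulant filter).** For a sample $\mathbf y$ with mean $\bar y$, let $\hat\varphi(s)=P^{-1}\sum_ie^{-sy_i}$. Let $\hat\theta(\mathbf y)$ be the point of $[\bar y-N,\bar y]$ nearest to
$$-\Lambda_k(\log\hat\varphi)=\sum_{j=1}^k\frac{(-1)^{j+1}\lambda_j}{j!}\,\hat\kappa_j,$$
where $\hat\kappa_j$ is the $j$th sample cumulant. The *cumulant filter of order $k$* is
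$$\hat\delta_k=\tfrac12\big[\hat\theta(\mathbf y_1)-\hat\theta(\mathbf y_2)\big],$$
where $\mathbf y_1,\mathbf y_2$ are the forward and reverse observations of the current block.

For $k=1$ this is the sample mean filter. The weights solve a convex program and do not depend on $N$ or $P$.

The next two lemmas show that no estimator does much better. The first replaces the signed combination in Lemma 1(ii) by two actual networks.

**Lemma 2.** Let $\mathcal C$ be admissible and $\Delta=E_k/(16k^3)$. There exist $X$ and $X'$, each a sum of $k$ independent delays with laws in $\mathcal C$, such that $X$ and $X'+\Delta$ have the same first $k$ moments.

The second shows that the remaining nodes hide the higher moments. We write $H^2=\int(\sqrt{f}-\sqrt{\tilde f})^2$ for the squared Hellinger distance between laws with densities $f,\tilde f$ with respect to a common measure.

**Lemma 3.** Let $2\le k\le cn$, and let $S$ be a sum of $n$ independent delays with the law in (A3). Let $X,\tilde X\in[0,k+1]$ be independent of $S$ and have the same first $k$ moments. If $\Pr(X=0)\ge(1-\rho)^k$, then
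$$H^2(S+X,\,S+\tilde X)\le(Ck/n)^{k+1}.$$

**Theorem 1.** Let $\mathcal C$ be admissible and $2\le k\le cN$.

(i) For every $P$,
$$\sqrt{\mathcal M(\hat\delta_k)}\le NE_k+(CN/k)^{k/2}P^{-1/2}.$$

(ii) If $P\le(cN/k)^{k-1}$, then
$$\sqrt{\mathcal M^*(N,P)}\ge cNE_k/k^4.$$

Thus about $(N/k)^k$ exchanges reveal $k$ cumulants, and the error that remains is about $NE_k$.

## IV. Evaluation of the Per-Node Bias for Ethernet Cross Traffic

We now take $\mathcal C=\mathcal C(a,\rho)$ with $0<a\le1/2$. Define
$$Z=\{s\in\mathbb C:\varphi_\nu(s)=0\text{ for some traffic profile }\nu\}.$$
By (1), $s\in Z$ exactly when $1/\rho$ lies in the convex hull of $\{0\}\cup\{v(\ell s):a\le\ell\le1\}$. The set $Z$ is closed, since the profiles form a weakly compact set. Let $\Omega$ be the component of $\mathbb C\setminus Z$ containing $0$.

**Lemma 4.** The domain $\Omega$ contains the strip $|\operatorname{Im}s|<\pi$ and a half-plane $\operatorname{Re}s>-\eta$ with $\eta>0$. It is simply connected and is not all of $\mathbb C$. Each $\log\varphi_\nu$ is analytic on $\Omega$, with imaginary part in $(-\pi,\pi)$.

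**Definition 4.** Let $f$ map the unit disc conformally onto $\Omega$ with $f(0)=0$. Then $g=-\log|f^{-1}|$ is the Green's function of $\Omega$ with pole at $0$. Set
$$\gamma=\gamma(a,\rho)=\frac1\pi\int_{-\infty}^\infty g(iy)\,dy.$$

The strip in Lemma 4 has Green's function $-\log|\tanh(s/4)|$, which is at most $g$. Hence, for every load,
$$\gamma\ge\frac8\pi\int_0^{\pi/4}\log\cot t\,dt>2.33.\tag{2}$$

**Theorem 2.** The constant $\gamma$ is finite, and as $k\to\infty$,
$$E_k=\exp\big(-(2+o(1))\sqrt{a\gamma k}\big).$$

The square root comes from a balance at large $s$. The first $k$ cumulants determine $\log\varphi_\nu(s)$ up to roughly $e^{-\gamma k/s}$. Since no packet is shorter than $a$, the same function is a power series in $1/s$ up to roughly $e^{-as}$. The two errors are equal at $s=\sqrt{\gamma k/a}$.

## V. Minimax MSE versus the Number of Nodes

Theorems 1 and 2 combine to give the main result.

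**Theorem 3.** Let $\mathcal C=\mathcal C(a,\rho)$ with $0<a\le1/2$ and $0<\rho<1$. Let $N\to\infty$ with $\log P/\log N\to\infty$ and $(\log P)/N\to0$. Then
$$\mathcal M^*(N,P)=N^2\exp\left(-(4+o(1))\sqrt{\frac{a\gamma\,\log P}{\log(N/\log P)}}\right).$$
The same formula holds for the maximum MSE of a cumulant filter of a suitable order $k\sim\log P/\log(N/\log P)$.

**Corollary 1.** For the same class, the following hold as $N\to\infty$.

(i) If $P\le N^A$ for a fixed $A$, then $\mathcal M^*(N,P)$ is of exact order $N^2$.

(ii) If $\log(N/\varepsilon)\to\infty$ and $\log(N/\varepsilon)=N^{o(1)}$, and in particular if $\varepsilon$ is fixed, then
$$\log P^*(N,\varepsilon)=(1+o(1))\,\frac{\log N\,\log^2(N/\varepsilon)}{4a\gamma}.$$

By (2), the constant $1/(4a\gamma)$ stays bounded as $\rho\to1$. The exponent is also the same in the three observation models, so it is not improved by knowing the fixed delay.

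## VI. Comparison with Other Estimators and Traffic Models

If the delay laws are known, the sample mean filter with its bias removed has MSE at most $N/(8P)$, since each single-node variance is at most $1/4$. Then $O(N)$ exchanges give any fixed accuracy.

The conventional filters in [1] have the form $\frac12[\xi(\mathbf y_1)-\xi(\mathbf y_2)]-b$. Here $\xi$ is the sample minimum, maximum, mean or median, and $b$ is a bias correction. When the traffic is unknown, $b$ cannot depend on it.

**Corollary 2.** Fix $\varepsilon>0$.

(i) *Conventional filters.* Let $\xi$ be any statistic lying between the sample minimum and maximum, and let $b$ be any constant. If $P\le\frac12e^{\rho^2N/8}$, the filter has maximum MSE at least $\rho^2N^2/128$ over every admissible class.

(ii) *Known packet sizes.* For every admissible class and all large $N$, we have $\log P^*(N,\varepsilon)\ge c\log^2N$. This includes the case where all packets have one known size and only the loads are unknown.

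(iii) *No minimum packet size.* For $\mathcal C(0,\rho)$ and all large $N$, we have $\log P^*(N,\varepsilon)\ge N^{1/8}$.

Part (ii) shows that unknown loads alone rule out a polynomial number of exchanges. Part (iii) shows that the quasi-polynomial bound depends on Ethernet having a minimum frame size.

## VII. Conclusions

We determined the exact exponent of the minimax MSE of phase offset estimation under unknown cross traffic. The slave does not need a packet that meets no queue. About $\log^2N/(4a\gamma)$ sample cumulants locate the offset to any fixed accuracy, and no estimator achieves a smaller exponent for the number of exchanges.

Theorem 3 is asymptotic in $N$, and we do not claim a gain for a particular network, such as the 20-switch cascade of [1]. Its upper bound covers any set of packet sizes in $[a,1]$. Its matching lower bound allows all sizes in that interval, and for a fixed finite set of sizes we prove only the lower bound of Corollary 2(ii). Inline traffic, which makes the nodes dependent, is not covered.

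## Appendix

We use the following classical facts.

**(F1)** [16] Let $Q$ be a polynomial of degree at most $n$ with $|Q|\le1$ on $[0,1]$. Then $|Q'|\le2n^2$ on $[0,1]$ (Markov). Bernstein's ellipse bound gives $|Q(z)|\le e^{2n\sqrt\tau}$ for $|z|\le\tau$. Hence the $j$th coefficient of $Q$ has modulus at most $\tau^{-j}e^{2n\sqrt\tau}$, for every $\tau>0$.

**(F2)** [16], [17] A trigonometric polynomial $A$ of degree at most $m$ satisfies $\max|A'|\le m\max|A|$ (Bernstein) and $\max|A|\le C_\tau^m\max_{[-\tau,\tau]}|A|$ (Bernstein–Walsh), where $C_\tau>1$ depends only on $\tau>0$.

**(F3)** [17, Ch. 3] Let $U$ be the upper limit of a sequence of subharmonic functions that is locally uniformly bounded above. Its upper semicontinuous regularization $U^*$ is subharmonic and equals $U$ outside a polar set.

**(F4)** [17, Ch. 3] Let a subharmonic function be bounded above on a domain with non-polar boundary. If its upper limit is at most $0$ at all boundary points outside a polar set, then the function is at most $0$.

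**(F5)** [18] If $f$ is univalent on the unit disc, its $n$th Taylor coefficient has modulus at most $en|f'(0)|$ for $n\ge1$ (Littlewood).

### Proof of Lemma 1

(i) Since $v(0)=0$,
$$\Lambda(\log(1-t\rho v))=-\sum_{n=1}^k\frac{(t\rho)^n}{n}\Lambda(v^n).$$
By (A2) and (A3), this polynomial in $t$ is bounded by $\|\Lambda\|$ on $[0,1]$. So (F1) gives $|\Lambda(v^n)|\le C^k\|\Lambda\|$.

As $v'(0)=1/2$, the function $v$ has an analytic inverse near $0$, bounded by $1$ on a fixed disc. Hence $s^j=\sum_{n\ge j}\beta_{jn}v(s)^n$ with $|\beta_{jn}|\le C^n$. Applying $\Lambda$ gives $|\lambda_j|\le C^k\|\Lambda\|$.

Thus $\|\cdot\|$ is a norm, the infimum is attained, and $E_k\ge C^{-k}$. The weights $(1,0,\dots,0)$ give $E_k\le1$.

(ii) Let $\mathbf c(\mu)\in\mathbb R^k$ list the Taylor coefficients of $\log\varphi_\mu$ of orders $1,\dots,k$. Let $\mathcal K$ be the convex hull of all the vectors $\pm\mathbf c(\mu)$. It is compact, and its support function is $\|\cdot\|$. Since $E_k\lambda_1\le\|\Lambda\|$ for every $\Lambda$, the separation theorem gives $(E_k,0,\dots,0)\in\mathcal K$. ∎

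### Proof of Lemma 2

Let $\mathbf c_\mu(t)$ be the coefficient vector of $\log(1-t+t\varphi_\mu)$. It is a polynomial in $t$ of degree at most $k$, with $\mathbf c_\mu(0)=0$. The set
$$W=\{\mathbf c_\mu'(t):\mu\in\mathcal C,\ 0\le t\le1\}$$
is compact. It spans $\mathbb R^k$, because $\mathbf c(\mu)=\int_0^1\mathbf c_\mu'(t)\,dt$ and $\|\cdot\|$ is a norm.

Choose a basis $\mathbf c'_{\mu_i}(t_i)$, $i=1,\dots,k$, from $W$ with the largest absolute determinant. We use coordinates in this basis and their maximum norm. By Cramer's rule, $W$ lies in the unit cube, and hence so does $\mathcal K$. Markov's inequality gives $|\mathbf c_\mu''|\le2k^2$ on $[0,1]$.

Put $h=1/(8k^3)$, and choose $t_i'\in[h,1-h]$ within $h$ of $t_i$. On $[-h,h]^k$ define
$$\Phi(x)=\sum_{i=1}^k\big[\mathbf c_{\mu_i}(t_i'+x_i)-\mathbf c_{\mu_i}(t_i')\big].$$
Each entry of the Jacobian differs from that of the identity by at most $4k^2h$. So $x-\Phi(x)$ vanishes at $0$ and has Lipschitz constant at most $4k^3h=1/2$. For $|z|\le h/2$, the map $x\mapsto z+x-\Phi(x)$ is then a contraction of $[-h,h]^k$ into itself. Its fixed point solves $\Phi(x)=z$.

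Take $z$ to be the vector whose original coordinates are $(-\Delta,0,\dots,0)$. It lies in $\frac h2\mathcal K$, so $|z|\le h/2$. Let the $i$th summands of $X$ and $X'$ be obtained from $\mu_i$ through (A2), with parameters $t_i'+x_i$ and $t_i'$ respectively. Then
$$\log\mathbb Ee^{-sX}=-\Delta s+\log\mathbb Ee^{-sX'}+O(s^{k+1}).\qquad∎$$

### Proof of Lemma 3

Put $j=k+1$. Let $b_J$ be the density of a sum of $J$ independent uniform variables on $[0,1]$, with $b_0$ the unit mass at $0$. Let $\zeta$ be the law of $X$ minus the law of $\tilde X$, and put
$$K(x)=\frac1{k!}\int(x-y)_+^k\,\zeta(dy).$$
Then $K^{(j)}=\zeta$ as distributions. Since $\zeta$ annihilates polynomials of degree at most $k$, the function $K$ vanishes outside $[0,j]$, and $|K(x)|\le\min(x,j-x)^k/k!$ on $[0,j]$.

By Brunn's theorem on sections of a convex body, applied to the cube, $b_j^{1/k}$ is concave on $[0,j]$. It is also symmetric, so $b_j(j/2)\ge1/j$. Therefore $b_j(x)\ge j^{-1}\big(2\min(x,j-x)/j\big)^k$, and
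$$|K|\le\frac{j(j/2)^k}{k!}\,b_j\le e^jb_j.\tag{3}$$

For $J\ge3j$, put $t=\lfloor J/(3j)\rfloor$. Then
$$G_J:=b_J*\zeta=(b_{3t}')^{*j}*b_{J-3tj}*K.$$
For functions $f_i$ and densities $g_i$, the Cauchy–Schwarz inequality gives
$$\int\frac{(f_1*\dots*f_r)^2}{g_1*\dots*g_r}\le\prod_i\int\frac{f_i^2}{g_i}.$$
The Fisher information $I(b_3)=\int(b_3')^2/b_3$ is finite, and Stam's inequality [19] gives $I(b_{3t})\le I(b_3)/t$. With (3), we obtain
$$\int\frac{G_J^2}{b_{J+j}}\le e^{2j}I(b_{3t})^j\le(Cj/J)^j.\tag{4}$$

The law of $S$ is $\sum_J\beta_Jb_J$, where $\beta$ is the binomial $(n,\rho)$ distribution. Let $\mathcal J=[\rho n/2,(1+\rho)n/2]$. If $c$ is small, every $J\in\mathcal J$ satisfies $J\ge3j$ and $J+j\le(3+\rho)n/4$. Also, $\beta_{i+1}/\beta_i\ge\rho/4$ for $i\le(3+\rho)n/4$. Restricting to the event $X=0$, we see that the law of $S+X$ dominates
$$(1-\rho)^k(\rho/4)^j\sum_{J\in\mathcal J}\beta_Jb_{J+j}.\tag{5}$$

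Let $f,\tilde f$ be the densities of $S+X$ and $S+\tilde X$ with respect to a common measure. Write $f-\tilde f=G+B$, where $G$ collects the terms with $J\in\mathcal J$. We have
$$\big(\sqrt f-\sqrt{\tilde f}\big)^2\le\min\big\{(f-\tilde f)^2/f,\ |f-\tilde f|\big\}\le4G^2/f+2|B|,$$
as one sees by separating the cases $|B|\le|G|$ and $|B|>|G|$.

By (4), (5) and Cauchy–Schwarz over $J$, we get $\int G^2/f\le(Cj/n)^j$. By Hoeffding's inequality,
$$\int|B|\le2\sum_{J\notin\mathcal J}\beta_J\le4e^{-cn}\le(Cj/n)^j.\qquad∎$$

### Proof of Theorem 1

(i) By the triangle inequality, it suffices to bound the root MSE of $\hat\theta$ for observations $y_i=\theta+w_i$. The estimator commutes with shifts, so assume $\mathbb Ey_i=0$. Put $M(s)=\mathbb Ee^{-sy_i}$. Since $\log M=-\theta s+\sum_{n=1}^N\log\varphi_{\mu_n}$,
$$|-\Lambda_k(\log M)-\theta|\le NE_k.\tag{6}$$

For $|s|\le1$, the transform of each centered single-node delay is within $|s|^2/4$ of $1$. Hence $|M(s)|\ge e^{-N|s|^2/2}$. Hoeffding's lemma gives $\mathbb E|e^{-sy_i}|^2\le e^{N|s|^2/2}$. With $r=\frac12\sqrt{k/N}$, it follows that
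$$\mathbb E|\hat\varphi(s)/M(s)-1|^2\le e^{3k/2}/P\qquad(|s|\le2r).$$
Let $V=\max_{|s|\le r}|\hat\varphi/M-1|$. Cauchy's formula on $|s|=2r$ gives $\mathbb EV^2\le4e^{3k/2}/P$.

If $V\le1/2$, then $|\log(\hat\varphi/M)|\le2V$ on $|s|\le r$. Cauchy's estimates and Lemma 1(i) give
$$|\Lambda_k(\log\hat\varphi)-\Lambda_k(\log M)|\le V(CN/k)^{k/2}.$$
The projection onto $[\bar y-N,\bar y]$ does not increase the error, because this interval contains $\theta$.

If $V>1/2$, the error is at most $N\le2NV\le V(CN/k)^{k/2}$, since $k\ge2$. In both cases, using (6),
$$|\hat\theta-\theta|\le NE_k+V(CN/k)^{k/2},$$
which proves (i).

(ii) Let $m=\lfloor N/(2k)\rfloor$ and $n=N-mk\ge N/2$. Take $S$ as in Lemma 3, and independent copies $X_i,X_i'$ of the variables in Lemma 2. Both
$$w=S+\sum_{i=1}^mX_i\qquad\text{and}\qquad w'=S+\sum_{i=1}^mX_i'$$
are allowed $N$-node delays.

Replace $X_i$ by $X_i'+\Delta$ one index at a time. Adding an independent variable does not increase $H$, so Lemma 3 and the triangle inequality give
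$$H^2(w,\,w'+m\Delta)\le m^2(Ck/N)^{k+1}\le(Ck/N)^{k-1}.$$

Consider two hypotheses, both with $d=0$ and with the same distribution of past blocks.

- In the first, $\delta=0$, and the forward and reverse delays are distributed as $w$ and $w'$.
- In the second, $\delta=m\Delta$, and they are distributed as $w'$ and $w$.

In each direction, the distance between the laws of one observation is $H(w,w'+m\Delta)$. The full data therefore have $H^2\le2P(Ck/N)^{k-1}\le1/4$, if $c$ is small enough. Their total variation distance is then at most $1/2$.

For every $x$ we have $x^2+(x-m\Delta)^2\ge(m\Delta)^2/2$. Integrating against the minimum of the two laws shows that every estimator has MSE at least $(m\Delta)^2/8$ under one of the hypotheses. Finally, $m\Delta\ge NE_k/(64k^4)$. ∎

### Proof of Lemma 4

Transforms are positive on the real axis, and $Z$ is symmetric about it. For $s=x+iy$ with $y>0$,
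$$\operatorname{Im}u(\ell s)=-\int_0^1e^{-\ell xt}\sin(\ell yt)\,dt.$$
This is negative if $y<\pi$. If $x\ge0$, it is nonpositive because $e^{-\ell xt}$ is nonincreasing. It then vanishes only if $x=0$ and $\ell y\in2\pi\mathbb Z$, in which case $u(\ell s)=0$. In both regions, therefore, $\varphi_\nu(s)$ can be real only if it equals $1-|\nu|>0$.

For $\operatorname{Re}s\ge-1$ we have $|u(\ell s)|\le(1+e)/(a|s|)$. So $Z\cap\{\operatorname{Re}s\ge-1\}$ is compact. It misses the closed right half-plane, which gives $\eta$.

If $\varphi_\nu(s)\in(-\infty,0]$, then $\varphi_{t\nu}(s)=0$ for some $t\in(0,1]$. Hence $\varphi_\nu$ omits $(-\infty,0]$ on $\Omega$. This gives the claim about the logarithm, and Liouville's theorem gives $\Omega\ne\mathbb C$. By the argument principle, no $\varphi_\nu$ vanishes inside a simple closed polygon contained in $\Omega$. The interior of the polygon thus lies in $\Omega$, so $\Omega$ is simply connected. ∎

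### Proof of Theorem 2

**Part A: upper bound on $E_k$.**

Fix a finite $\gamma'\in(0,\gamma)$ and $\tau\in(0,1/2)$. Put
$$r=\sqrt{\gamma'k/a},\qquad T=ar=\gamma'k/r=\sqrt{a\gamma'k},\qquad m=\big\lceil\sqrt{k/\log k}\,\big\rceil.$$
Let $\mathcal H=\{z:\tau\le|z|\le1/\tau,\ \operatorname{Re}z\ge0\}$. Let $F=\sum\alpha_i\log\varphi_{\nu_i}$ be given by Lemma 1(ii), and put $D(s)=F(s)-E_ks$. Throughout, $k$ is large.

*Step 1: $D$ is small.* Let $f$ be the conformal map of Definition 4. Since $|\operatorname{Im}F|\le\pi$ on $\Omega$, the Taylor coefficients of $F\circ f$ are bounded by $2\pi$. By (F5), the $n$th coefficient of $D\circ f$ is at most $Cn$ in modulus. It vanishes for $n\le k$. Hence
$$|D(s)|\le Ck\,e^{-kg(s)}\big(1-e^{-g(s)}\big)^{-2}.$$
For $\operatorname{Re}s\ge0$ and $|s|\ge1$, comparison with the half-plane in Lemma 4 gives $g(s)\ge\log|1+2\eta/s|\ge c|s|^{-2}$.

Also, $g$ is positive and harmonic in the right half-plane. So for every $Y$,
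$$g(s)\ge\frac1\pi\int_{-Y}^Y\frac{\operatorname{Re}s}{|s-iy|^2}\,g(iy)\,dy.$$
Taking $Y$ large shows that $g(s)\ge\gamma'\operatorname{Re}(1/s)$ there for all large $|s|$. Consequently,
$$|D(rz)|\le k^4e^{-T\operatorname{Re}(1/z)}\qquad(z\in\mathcal H).\tag{7}$$

*Step 2: $D$ is close to a Laurent polynomial.* With $q=1-|\nu|$, equation (1) reads $\varphi_\nu(s)=q\,(1+b/s-\omega(s))$, where
$$b=\frac1q\int\frac{\nu(d\ell)}\ell,\qquad\omega(s)=\frac1{qs}\int e^{-\ell s}\frac{\nu(d\ell)}\ell.$$
Let $R_0=4/(a(1-\rho))$. For $\operatorname{Re}s\ge0$ and $|s|\ge R_0$, we have $|b/s|\le1/4$ and $|\omega(s)|\le\frac14e^{-a\operatorname{Re}s}$. Thus $\log\varphi_\nu(s)$ is within $\frac12e^{-a\operatorname{Re}s}$ of $\log q+\log(1+b/s)$.

Truncate the series for $\log(1+b/s)$ after $m$ terms. For $s\in r\mathcal H$, the error is at most $(R_0/(\tau r))^m$. This is at most $\frac12e^{-T/\tau}$, because $m\log k/\sqrt k\to\infty$. Summing with the weights $\alpha_i$ gives, on $\mathcal H$,
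$$D(rz)=A(z)+B(z),\qquad A(z)=-E_krz+\sum_{n=0}^mA_nz^{-n},\qquad|B(z)|\le e^{-T\operatorname{Re}z}.\tag{8}$$
The $A_n$ are real, and $B$ is analytic near $\mathcal H$.

*Step 3: a contour integral.* Let $\|A\|=\max_{|z|=1}|A|$ and
$$J(z)=\frac{A(1/z)\,e^{T(z+1/z)}}{iz}.$$
By the maximum principle, $|A(1/z)|\le\tau^{-m}\|A\|$ on $\mathcal H$. Consider
$$I=\oint_{|z|=1}A(z)J(z)\,dz=\int_{-\pi}^\pi|A(e^{i\theta})|^2e^{2T\cos\theta}\,d\theta.$$

The left semicircle contributes at most $\pi\|A\|^2$. On the right semicircle, write $A(z)=D(rz)-B(z)$ and deform the two integrals differently.

- For $D(rz)J(z)$, go from $-i$ to $i$ along the imaginary axis and the right half of $|z|=\tau$. On this path $\operatorname{Re}z\le\tau$.
- For $B(z)J(z)$, go along the imaginary axis and the right half of $|z|=1/\tau$. On this path $\operatorname{Re}(1/z)\le\tau$.

By (7), (8) and $m=o(\sqrt k)$,
$$I\le\pi\|A\|^2+e^{\tau T+o(\sqrt k)}\|A\|.$$

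By (F2), $|A(e^{i\theta})|\ge\frac12C_\tau^{-m}\|A\|$ on a subinterval of $[-\tau,\tau]$ of length $C_\tau^{-m}/(2m)$. Hence
$$I\ge e^{2T\cos\tau-o(\sqrt k)}\|A\|^2.$$
Since $-E_kr$ is a Fourier coefficient of $A$, the two bounds give
$$E_kr\le\|A\|\le e^{-T(2\cos\tau-\tau)+o(\sqrt k)}.$$
Letting $\tau\to0$ and $\gamma'\to\gamma$, we obtain
$$\liminf_{k\to\infty}k^{-1/2}\log(1/E_k)\ge2\sqrt{a\gamma}.\tag{9}$$

**Part B: lower bound on $E_k$.**

Let $\Lambda=\Lambda_k/E_k$ with $k\ge2$. Then $\|\Lambda\|=1$ and $\Lambda(s)=1/E_k$. Define the polynomial $p(x)=\Lambda(e^{-xs})$.

*Step 1: growth of $p$.* We claim that, with $C_0=1+32e/\rho$,
$$|p(x)|\le(C_0/\tau^2)^{x/a}e^{6k\sqrt\tau}\qquad(x\ge a,\ 0<\tau\le1).\tag{10}$$

First, let $Q$ be a polynomial of total degree at most $L$ with $|Q|\le1$ on $[0,1]^n$. Let $Q_n$ be its homogeneous part of degree $n$. For $S\subseteq\{1,\dots,n\}$, applying (F1) to $t\mapsto Q(t\mathbf 1_S)$ gives $|Q_n(\mathbf 1_S)|\le\tau^{-n}e^{2L\sqrt\tau}$. By inclusion and exclusion,
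$$|\partial_1\cdots\partial_nQ(0)|=\Big|\sum_S(-1)^{n-|S|}Q_n(\mathbf 1_S)\Big|\le(2/\tau)^ne^{2L\sqrt\tau}.\tag{11}$$

Now fix $\ell\in[a,1]$, and choose $\chi=\pm1/4$ with $\ell+\chi\in[a,1]$. For $t_i,x_i\in[0,1]$, put $\ell_i=\ell+\chi x_i$ and
$$Q=\Lambda\Big(\log\Big[1-\frac\rho n\sum_{i=1}^nt_i\ell_i\,v(\ell_is)\Big]\Big).$$
The bracket has the form (1), so $|Q|\le1$. For $j\ge1$, its coefficient of $s^j$ has degree $j+2\le3j$ in the $2n$ variables. Hence $Q$ has degree at most $3k$.

Since $\partial_\ell[\ell v(\ell s)]=1-e^{-\ell s}$, the derivative of $Q$ at $0$ in all $2n$ variables is
$$-(n-1)!\,(\rho\chi/n)^n\,\Lambda\big((1-e^{-\ell s})^n\big).$$
Using (11) and $n^n/(n-1)!\le(2e)^n$, we get, for all $n\ge1$,
$$\big|\Lambda\big((1-e^{-\ell s})^n\big)\big|\le\Big(\frac{32e}{\rho\tau^2}\Big)^ne^{6k\sqrt\tau}.$$
The binomial theorem then gives $|p(n\ell)|\le(C_0/\tau^2)^ne^{6k\sqrt\tau}$. For $x\ge a$, take $n=\lfloor x/a\rfloor$ and $\ell=x/n\in[a,2a]\subseteq[a,1]$. This proves (10).

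*Step 2: a kernel for $\Lambda$.* Define
$$G(z)=G_k(z)=\sum_{j=0}^k\Lambda(s^je^{-as})\,z^{-j-1}.$$
Expanding $F(s)e^{as}$ in powers of $s$ shows that, for every $F$ analytic near $0$,
$$\Lambda(F)=\operatorname{Res}_{z=0}F(z)e^{az}G(z).\tag{12}$$
Termwise integration shows that $G(z)=-\int_0^\infty p(a+x)e^{zx}\,dx$ for $\operatorname{Re}z<0$.

Let $\sigma\ge\sigma_0:=1+a^{-1}\log C_0$, and use (10) with $C_0/\tau^2=e^{a(\sigma-1)}$. This gives
$$\log|G(z)|\le a\sigma+Cke^{-a\sigma/4}\qquad(\operatorname{Re}z\le-\sigma).$$
On $\operatorname{Re}z\ge-\sigma$, the function $G(z)\big(z/(z+2\sigma)\big)^{k+1}$ is analytic and bounded, and it has modulus $|G|$ on the boundary. Hence, for all $z\ne0$,
$$\log|G(z)|\le a\sigma+Cke^{-a\sigma/4}+(k+1)\log^+|1+2\sigma/z|.\tag{13}$$

Take $\sigma=\sigma_0+(8/a)\log(1+\min(|z|,k))$. Note that $|1+2\sigma/z|^2\le1+4\sigma^2/|z|^2$ when $\operatorname{Re}z\le0$. With a fixed constant $C_1$, we obtain
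$$\log|G(z)|\le C_1\log k+C_1k|z|^{-1/2}\qquad(|z|\ge1),\tag{14}$$
$$\log|G(z)|\le C_1\log k+k\Psi(|z|)\qquad(\operatorname{Re}z\le0),\tag{15}$$
where $\Psi(y)=C_1\min(y^{-1/2},y^{-3/2})$ is decreasing and integrable on $(0,\infty)$.

*Step 3: $G$ grows subexponentially on $Z$.* Let
$$U(z)=\limsup_{k\to\infty}k^{-1}\log^+|G_k(z)|.$$
Fix $\zeta\in Z$ and a transform $\varphi=\varphi_\nu$ with $\varphi(\zeta)=0$. We show that $U(\zeta)=0$.

For any profile $\nu'$, the expression $\Lambda(\log[(1-t)\varphi+t\varphi_{\nu'}])$ is a polynomial in $t$ of degree at most $k$, bounded by $1$ on $[0,1]$. Markov's inequality at $t=0$ gives $|\Lambda(\varphi_{\nu'}/\varphi)|\le2k^2$. Taking $\nu'=0$, and then $\nu'$ equal to a mass $\rho$ at $\ell$, we find
$$|\Lambda(u(\ell s)/\varphi(s))|\le4k^2/\rho\qquad(a\le\ell\le1).\tag{16}$$

Finite complex combinations of the functions $u(\ell s)$ can have any prescribed finite sets of Taylor coefficients at distinct nonzero points $\zeta_1,\dots,\zeta_n$. If not, these coefficients of $1-e^{-\ell s}$ would satisfy a nontrivial linear relation for all $\ell\in[a,1]$. That relation would make $\sum_iQ_i(\ell)e^{-\ell\zeta_i}$ constant, for polynomials $Q_i$ not all zero. This contradicts the linear independence of exponential polynomials.

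Choose $R>\max(1,|\zeta|)$ such that $\varphi$ has no zero on $|z|=R$. Choose a combination $\psi$ such that the only singularity of $\psi/\varphi$ in $|z|\le R$ is a simple pole at $\zeta$ with residue $1$. This $\psi$ does not depend on $k$. By (12),
$$e^{a\zeta}G(\zeta)=\frac1{2\pi i}\oint_{|z|=R}\frac{\psi(z)}{\varphi(z)}e^{az}G(z)\,dz-\Lambda(\psi/\varphi).$$
Now (14) and (16) give $U(\zeta)\le C_1R^{-1/2}$. Letting $R\to\infty$ proves $U(\zeta)=0$.

*Step 4: comparison with the Green's function.* By (13) with $\sigma=\sigma_0$,
$$k^{-1}\log^+|G_k(z)|\le C+(1+1/k)\log^+|1+2\sigma_0/z|.$$
So (F3) applies on $\mathbb C\setminus\{0\}$. Since $g\ge0$ and $g(z)=-\log|z|+O(1)$ near $0$, the subharmonic function $U^*-g$ is bounded above on $\Omega\setminus\{0\}$.

The boundary of $\Omega$ is non-polar, and its finite points lie in $Z$. By Step 3 and (F3), $U^*$ vanishes there outside a polar set. Thus (F4) gives $U\le g$ on $\Omega\setminus\{0\}$.

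*Step 5: conclusion.* Put
$$h_k(y)=k^{-1}\big(\log|G_k(iy)|-C_1\log k\big)^+.$$
By (15), $h_k(y)\le\Psi(|y|)$. By Step 4 and Fatou's lemma,
$$\limsup_{k\to\infty}\frac1\pi\int h_k(y)\,dy\le\gamma_1:=\frac1\pi\int\min\{g(iy),\Psi(|y|)\}\,dy.$$
Here $0<\gamma_1<\infty$ and $\gamma_1\le\gamma$.

Now let $r=\sqrt{\gamma_1k/a}$, $|z|=r$ and $\tau\in(0,1)$. If $\operatorname{Re}z\le0$, then (15) gives $\log|G(z)|\le O(k^{1/4})$.

If $\operatorname{Re}z>0$, then $\log|G(z)|$ is at most the Poisson integral of $\log|G(iy)|$. Indeed, $G$ is a polynomial divided by a power of $z$; the inequality holds for each linear factor, and it is an equality for $z$. Splitting the integral at $|y|=\tau r$ gives
$$\log|G(z)|\le C_1\log k+\frac{k(\gamma_1+o(1))}{(1-\tau)^2r}+k\Psi(\tau r)=\frac{\sqrt{a\gamma_1k}}{(1-\tau)^2}+o(\sqrt k).$$

By (12) with $F(s)=s$,
$$1/E_k\le r^2e^{ar}\max_{|z|=r}|G|,\qquad ar=\sqrt{a\gamma_1k}.$$
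Letting $\tau\to0$, we obtain
$$\limsup_{k\to\infty}k^{-1/2}\log(1/E_k)\le2\sqrt{a\gamma_1}.$$
Together with (9), this forces $\gamma=\gamma_1<\infty$ and proves the theorem. ∎

### Proof of Theorem 3

Let $L=\log P$ and $k_0=L/\log(N/L)$. The hypotheses imply that $k_0\to\infty$, $k_0=o(N)$ and $\log(N/k_0)\sim\log(N/L)$. Fix $\tau\in(0,1)$, and put $k_\pm=\lceil(1\pm\tau)k_0\rceil$.

We have $(cN/k_+)^{k_+-1}=P^{1+\tau+o(1)}\ge P$ for large $N$. So Theorems 1(ii) and 2 give
$$\sqrt{\mathcal M^*(N,P)}\ge N\exp\big(-(2+o(1))\sqrt{a\gamma k_+}\big).$$

Also, $(CN/k_-)^{k_-/2}P^{-1/2}=e^{-(\tau/2+o(1))L}$. This is negligible compared with $E_{k_-}$, because $L/\sqrt{k_0}\to\infty$. So Theorems 1(i) and 2 give
$$\sqrt{\mathcal M(\hat\delta_{k_-})}\le N\exp\big(-(2+o(1))\sqrt{a\gamma k_-}\big).$$
Letting $\tau\to0$ sufficiently slowly proves both claims. ∎

### Proof of Corollary 1

(i) For the lower bound, apply Theorem 1(ii) and Lemma 1(i) with $k=\lceil A\rceil+2$. For the upper bound, the sample mean filter has error at most $N/2$.

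(ii) Fix $\tau\in(0,1)$, and take
$$\log P\sim(1\pm\tau)\frac{\log N\,\log^2(N/\varepsilon)}{4a\gamma}.$$
Then Theorem 3 applies, and $\log(N/\log P)\sim\log N$. Hence
$$\sqrt{\mathcal M^*(N,P)}=N(\varepsilon/N)^{\sqrt{1\pm\tau}+o(1)}.$$
For large $N$, this is below $\varepsilon$ for the plus sign and above $\varepsilon$ for the minus sign. The claim follows because $\mathcal M^*$ is nonincreasing in $P$. ∎

### Proof of Corollary 2

(i) Suppose $b\le0$; otherwise exchange the two directions. Give every forward node the law in (A3), and leave every reverse node idle. The forward delay has mean $\rho N/2$. By Hoeffding's inequality, all $P$ forward delays exceed $\rho N/4$ with probability at least $1-Pe^{-\rho^2N/8}\ge1/2$. On this event the error is at least $\rho N/8$.

(ii) Take $k=\lfloor c'\log N\rfloor$ with $c'$ small. By Lemma 1(i), $cNE_k/k^4>\varepsilon$ for large $N$. Theorem 1(ii) then gives $P^*>(cN/k)^{k-1}$.

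(iii) Markov's inequality in $t$, applied to $\Lambda_k(\log[1-t\rho v(\ell s)])$, gives $\rho|\Lambda_k(v(\ell s))|\le2k^2E_k$ for all $\ell\in[0,1]$. The polynomial $\ell\mapsto\Lambda_k(v(\ell s))$ has degree at most $k$ and derivative $1/2$ at $0$. A second application of Markov's inequality gives $E_k\ge\rho/(8k^4)$. Now use Theorem 1(ii) with $k=\lfloor c'N^{1/8}\rfloor$, where $c'=c'(\rho,\varepsilon)$ is small. It gives $\log P^*>(k-1)\log(cN/k)\ge N^{1/8}$ for large $N$. ∎
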